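\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bG}{\mathbb G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf 1}

\title{Forward utility games beyond CARA under asset specialization}
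\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $n$-player and mean-field portfolio games of dos Reis and Platonov, with forward utilities of zero volatility, for initial utilities that are not exponential. Market coefficients are random and bounded, with expected returns and idiosyncratic volatilities bounded away from zero. If optimality is required only from the given initial wealth, equilibria exist on the whole line whenever the initial risk aversion is bounded, bounded away from zero and has two bounded derivatives. Optimality from every wealth level leads to a fully nonlinear ill-posed PDE whose coefficients are set by the opponents in real time. We prove that it can be solved near a given wealth level, for all times and without anticipating the opponents, if and only if the initial utility is real analytic there. We also solve it above a floor when the initial risk tolerance is a Laplace transform within an explicit distance of a constant. For managers who follow these solutions, and switch to CARA preferences on leaving the interval, each game has exactly one equilibrium, and the $n$-player equilibria converge to the mean-field one. The mean-field results assume bounded initial wealth, with a bounded density in the last case.
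\end{abstract}

\noindent\textbf{Keywords:} Forward utility, mean-field games, relative performance, ill-posed HJB equation.

\section{Introduction}

This work constructs forward Nash and mean-field equilibria for fund managers who trade different stocks, care about relative performance, and whose preferences are not homothetic.

Portfolio games with asset specialization were solved for classical CARA and CRRA utilities in \cite{LZ}. Their forward version replaces the terminal utility by an initial one, which is updated as the market and the opponents reveal themselves. It was formulated for two managers in \cite{AGZ} and for a continuum in \cite{dRP}, where the CARA case is solved. Consumption is added in \cite{dRP2} and utility volatility in \cite{BMZ}, in both cases with equilibria of CRRA type. General preferences are treated in \cite{Z} when all managers trade in a common market.

The obstacle under asset specialization is the consistency equation of \cite{dRP},
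\begin{equation}\label{pde}
U_t=F_c[U]:=b_tU_z+\alpha_t\frac{U_z^2}{U_{zz}}-\beta_tU_{zz},\qquad U(\cdot,0)=u_0,\qquad c=(b,\alpha,\beta).
\end{equation}
Here $2\beta$ is the variance rate of the part of the benchmark that the manager cannot hedge. When $\beta=0$ the Legendre transform linearizes \eqref{pde}, and Widder's theorem describes the solutions \cite{MZ}. When $\alpha,\beta>0$ this fails. Moreover, the equation is parabolic in the wrong direction, its coefficients are rough, and $U(\cdot,t)$ may depend only on their past. In \cite{dRP} the existence of a solution is a hypothesis, and the equilibrium problem for general criteria is left open as a very difficult one. For the analogous equation with a multiplicative benchmark, \cite{AGZ} asks which initial conditions are admissible. General initial utilities can be handled by stochastic flows if the utility has volatility \cite{EM}. As in \cite{AGZ,dRP}, we allow none.

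We obtain three results, all for bounded market coefficients satisfying \eqref{bounds} below.
\begin{enumerate}
\item The definitions of \cite{dRP} ask for optimality from the given initial wealth. In that sense, best responses and equilibria exist on the whole line for every initial utility whose risk aversion is bounded, bounded away from zero and has two bounded derivatives (Theorems \ref{anchored}, \ref{nash} and \ref{mfg}). The criterion satisfies \eqref{pde} along the optimal path and an inequality elsewhere.
\item Equation \eqref{pde} itself can be solved on some interval around a wealth level, for all times, causally and against all admissible opponents, \emph{if and only if $u_0$ is real analytic at that level} (Theorem \ref{corridor}). For $b\ge0$ it can be solved on a half-line if the initial risk tolerance is $\delta(1+\rho)$, where $\rho$ is the Laplace transform of a signed measure of total variation below $1/3$ (Theorem \ref{floor}). In both cases the risk tolerance is a Lipschitz function of $c\in L^1$.
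\item Let each manager follow such a solution until her relative wealth leaves the interval, and then continue with the matching CARA utility. The $n$-player game then has exactly one equilibrium (Theorem \ref{nash}). If initial wealth is bounded with bounded density and the constants are uniform in the type, so does the mean-field game, and the former equilibrium converges to the latter (Theorem \ref{mfg}). The competition weights are arbitrary in $[0,1]$.
\end{enumerate}
Uniqueness of equilibria is always relative to the updating rules that we construct. We do not claim to solve \eqref{pde} on the whole line.

The second result rests on the fact that the backward heat equation damps $e^{-kz}$ when $\re k^2>0$, so that it is well posed in the imaginary direction. This is known in control theory. Wick rotation is used in \cite{SW} to describe reachable states of the heat equation, and analytic data for semilinear equations and equations with lower order terms are treated in \cite{LR,ET}. Here the principal part is nonlinear and only integrable in time, and we need a global, causal and Lipschitz solution map. We work in convolution algebras of measures, in the spirit of \cite{DR,LL}, and rewrite each unstable exponential created by the nonlinearity as a superposition of stable ones. The mean-field game then becomes a forward--forward system (compare \cite{GNS}) with common noise and exit times. Uniqueness for related absorbed systems is proved in \cite{HL} by SPDE estimates. We adapt instead Yudovich's argument \cite{Y} for the Euler equations.

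\smallskip
\textbf{Organization of the paper.} Section \ref{s2} sets up the model. Section \ref{s3} treats best responses and the $n$-player game, and Section \ref{s4} the mean-field game and its large-time behaviour. Open questions are listed in Section \ref{s5}. Two auxiliary lemmas are proved in the appendix.

\section{Asset specialization, forward utilities and general preferences}\label{s2}

\textbf{The market.} Fix $\kappa\in(0,1)$, $n\ge2$, and a filtered space satisfying the usual conditions, with independent Brownian motions $B,W^1,\dots,W^n$. Agent $i$ trades a bond with zero rate and the stock $dS^i/S^i=\mu_i\,dt+\nu_i\,dW^i+\sigma_i\,dB$. The coefficients are progressively measurable and
\begin{equation}\label{bounds}
\kappa\le\mu_i,\nu_i\le1/\kappa,\qquad 0\le\sigma_i\le1/\kappa .
\end{equation}
We write $\Sigma_i=\nu_i^2+\sigma_i^2$ and $dM^i=(\mu_i/\Sigma_i)\,dS^i/S^i$.

\textbf{Agents' wealth.} A strategy $\pi^i$ is admissible if it is progressively measurable and $\bE\int_0^T|\pi^i|^2dt<\infty$ for all $T$. It generates the wealth $dX^i=\pi^i\,dS^i/S^i$.

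\textbf{The agents' interaction.} A bar with superscript $(-i)$ denotes the average over $j\neq i$. Agent $i$ has a competition weight $\theta_i\in[0,1]$ and relative wealth $Z^i=X^i-\theta_i\overline X^{(-i)}$. Her hedge of the benchmark is $h^i=\theta_i\sigma_i\overline{\sigma\pi}^{(-i)}/\Sigma_i$, and
\begin{equation}\label{dZ}
dZ^i=(\pi^i-h^i)\frac{dS^i}{S^i}-b^i\,dt+dN^i,
\end{equation}
where
\[
dN^i=h^i(\nu_i\,dW^i+\sigma_i\,dB)-\theta_i\overline{\sigma\pi}^{(-i)}dB-\frac{\theta_i}{n-1}\sum_{j\ne i}\nu_j\pi^j\,dW^j .
\]
The martingale $N^i$ is orthogonal to $S^i$, and $d[N^i]=2\beta^i dt$. The coefficients $c^i=(b^i,\alpha^i,\beta^i)$ are
\begin{equation}\label{coef}
b^i=\theta_i\overline{\mu\pi}^{(-i)}-\mu_ih^i,\qquad
\alpha^i=\frac{\mu_i^2}{2\Sigma_i},\qquad
\beta^i=\frac{\theta_i^2}2\Big(\frac{\nu_i^2}{\Sigma_i}\big(\overline{\sigma\pi}^{(-i)}\big)^2+\frac{\overline{(\nu\pi)^2}^{(-i)}}{n-1}\Big).
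\end{equation}
We drop the index $i$ when only one agent is involved.

\subsection{Forward utilities of zero volatility}

\begin{definition}[\cite{dRP}]\label{def}
Fix the initial wealths and admissible strategies of the opponents. A progressively measurable field $U$ on $\bR\times[0,\infty)$, strictly increasing and strictly concave in $z$, is a \emph{forward relative performance} if $U(Z_t,t)$ is a local supermartingale for every admissible $\pi$ and a local martingale for some admissible $\pi$, called optimal. A \emph{forward Nash equilibrium} is a family $(U^i,\pi^i)$ in which each $U^i$ is a forward relative performance against $(\pi^j)_{j\ne i}$, with optimal strategy $\pi^i$.
\end{definition}

Our fields have zero volatility, meaning that they are absolutely continuous in $t$. Let $r=-U_z/U_{zz}$ be the risk tolerance. By It\^o's formula and \eqref{dZ}, the drift of $U(Z_t,t)$ is
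\begin{equation}\label{drift}
U_t-F_c[U]+\tfrac12\Sigma\,U_{zz}\,\big(\pi-h-\mu r/\Sigma\big)^2 .
\end{equation}
The optimal strategies will therefore satisfy
\begin{equation}\label{opt}
\pi^i=h^i+\mu_iR^i/\Sigma_i,
\end{equation}
where $R^i$ is the current risk tolerance of agent $i$.

By a \emph{path} we mean a locally integrable $c=(b,\alpha,\beta)$ on $[0,\infty)$ with $\alpha,\beta\ge0$. We put $|c|=|b|+|\alpha|+|\beta|$ and, for $K\ge1$,
\[
\cC_+=\{c:b\ge0\},\qquad \cC_K=\{c:|b|\le K(\alpha+\beta)\}.
\]
From \eqref{bounds} and \eqref{coef}, $\alpha\ge\kappa^4/4$ and $b^2\le C(\kappa)\,n\beta$. So \emph{all} admissible opponents generate paths in one class $\cC_K$, with $K=K(\kappa,n)$.

In equilibrium $K$ can be taken independent of $n$. Multiply \eqref{opt} by $\sigma_i$. Since $\theta_i\sigma_i^2/\Sigma_i\le1/(1+\kappa^4)$, the result is a fixed point equation for $(\sigma_i\pi^i)_i$, given by a contraction in the maximum norm. Thus \eqref{opt} is equivalent to
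\begin{equation}\label{lin}
\pi_t=P_tR_t,
\end{equation}
where the progressively measurable matrix $P_t$ is bounded, in that norm, in terms of $\kappa$ only. We will always have $0<R^i\le2/\kappa$. Then $\pi$ and $c^i$ are bounded in terms of $\kappa$, and $c^i\in\cC_{K_0}$ for a constant $K_0=K_0(\kappa)$.

\section{Forward relative performance criteria}\label{s3}

\subsection{Best responses from a given initial wealth}

\begin{assumption}\label{assA}
The utility $u_0\in C^4(\bR)$ has $u_0'>0$. Its risk aversion $A_0=-u_0''/u_0'$ satisfies $A_0\ge\kappa$ and $|A_0|,|A_0'|,|A_0''|\le1/\kappa$.
\end{assumption}

\begin{theorem}[Anchored best responses]\label{anchored}
Let Assumption \ref{assA} hold and put $a=2/\kappa$. For every initial wealth and all admissible opponents there is a forward relative performance with $U(\cdot,0)=u_0$, of the form
\[
U(z,t)=\Gamma_t\big(u_0(z)-y_te^{-az}/a\big)+\Upsilon_t ,
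\]
where $\Gamma>0$, $y\ge0$ and $\Upsilon$ are adapted and absolutely continuous. They are $C^1$ if $c$ is continuous. The optimal strategy is \eqref{opt}, with $R$ given by \eqref{ZQ} below.
\end{theorem}

\begin{remark}
We call this criterion \emph{anchored}, because it is built around one optimal path. Even for exponential $u_0$ it differs from the criterion of \cite{dRP}, since the proof gives $y_t>0$ for $t>0$. So Definition \ref{def} alone does not determine the optimal strategy. This is why we return to \eqref{pde} in Section \ref{s32}.
\end{remark}

\begin{proof}
By \eqref{drift} it suffices to have $U_t\le F_c[U]$ everywhere, with equality along the relative wealth $Z$ generated by \eqref{opt}.

\emph{Step 1. The family.} For $y\ge0$ let $w=u_0-ye^{-az}/a$ and $q=u_0'/w_z\in(0,1]$. Put $A_1=a-A_0\ge1/\kappa$. The risk aversion of $w$ is $A=a-qA_1\in[\kappa,a]$, and $q_z=q(1-q)A_1$. With $f(A)=b-\alpha/A+\beta A$ we find
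\[
F_c[w]=w_zf(A)=f(a)ye^{-az}+u_0'\Theta,\qquad \Theta(z,q,c)=f(a)-A_1\Big(\beta+\frac{\alpha}{aA}\Big).
\]
Let $\cD=\partial_z+q(1-q)A_1\partial_q-A_0$, so that $(u_0'\Theta)_z=u_0'\,\cD\Theta$ for fixed $y$. On $\bR\times[0,1]$ we have $|\cD\Theta|+|\cD^2\Theta|\le C(\kappa)|c|$. Put $\Lambda=\Lambda_0|c|$, with $\Lambda_0=\Lambda_0(\kappa)$ so large that $\Psi=u_0'\Theta+\Lambda u_0$ satisfies
\[
\Psi_z=u_0'(\Lambda+\cD\Theta)>0,\qquad
\Psi_{zz}+a\Psi_z=u_0'\big(A_1\Lambda+\cD^2\Theta+a\cD\Theta\big)>0 .
\]
Then $e^{az}\Psi_z$ is positive and increasing in $z$.

\emph{Step 2. Tangency.} Given $Z$, let $p_t=e^{aZ_t}\Psi_z(Z_t)$. By Step 1, the function $\Psi+p_te^{-az}/a$ has its minimum at $z=Z_t$. Set $\Gamma_0=1$, $y_0=\Upsilon_0=0$ and
\begin{equation}\label{yode}
\dot\Gamma=-\Lambda\Gamma,\qquad \dot y=(\Lambda-af(a))y+p,\qquad
\dot\Upsilon=\Gamma\big(\Psi(Z_t)+p_te^{-aZ_t}/a\big).
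\end{equation}
Then $F_c[U]-U_t=\Gamma(\Psi+pe^{-az}/a)-\dot\Upsilon$. This is nonnegative and vanishes at $Z_t$.

\emph{Step 3. The closed loop.} In terms of $Q_t=q(Z_t,y_t)$, equations \eqref{dZ}, \eqref{opt} and \eqref{yode} become
\begin{equation}\label{ZQ}
\begin{aligned}
dZ&=R\,dM+dN-b\,dt,\qquad R=1/(a-QA_1(Z)),\qquad Q_0=1,\\
dQ&=Q(1-Q)\Big\{A_1\,dZ+\big[\big((1-2Q)A_1^2+A_1'\big)(\alpha R^2+\beta)-\Lambda+af(a)\big]dt\Big\}\\
&\quad-Q^2(\Lambda+\cD\Theta)\,dt .
\end{aligned}
\end{equation}
The system is driven by $M$, $N$ and the time integrals of $b,|b|,\alpha,\beta$. Its coefficients are bounded and Lipschitz on $\bR\times[0,1]$. After extending them by projecting $Q$ onto $[0,1]$, it has a unique global solution \cite[Chapter V]{P}. Where $Q\ge1$, the process $Q$ has no martingale part and a negative drift, so $Q\le1$. Every coefficient of $dQ$ contains the factor $Q$, so $Q>0$. By It\^o's formula, $y=u_0'(Z)e^{aZ}(1/Q-1)\ge0$ solves \eqref{yode}. Finally $R\le1/\kappa$, so \eqref{opt} is admissible.
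\end{proof}

\subsection{Solving the consistency equation}\label{s32}

Write $r_0=-u_0'/u_0''$, where $u_0'>0>u_0''$. A \emph{solution} of \eqref{pde} on an open interval $I$ is a function with $U$, $U_z>0$ and $U_{zz}<0$ continuous on $I\times[0,\infty)$ that satisfies \eqref{pde} integrated in time.

\begin{definition}[Forward rule]
A \emph{forward rule} for $u_0$ on $I$, over a class $\cC$ of paths, assigns to each $c\in\cC$ a solution $U^c$ such that $U^c(\cdot,t)$ depends only on $c|_{[0,t]}$. It is \emph{regular}, with constants $\delta$ and $C$, if the risk tolerances $r^c$ extend to $\bR\times[0,\infty)$ with
\begin{gather}
\delta/2\le r^c\le2\delta,\qquad |\partial_z^jr^c|\le C\quad(j=1,2,3),\qquad |\partial_tr^c|\le C|c_t|,\label{r1}\\
\sup_z|r^c(z,t)-r^{\tilde c}(z,t)|\le C\int_0^t|c_s-\tilde c_s|\,ds .\label{r2}
\end{gather}
\end{definition}

For a measure $m$ let $\cL m(z)=\int e^{-kz}m(dk)$ and $|m|_j=\int|k|^j\,|m|(dk)$.

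\begin{theorem}[Well-posedness above a floor]\label{floor}
Let $r_0(z)=\delta\big(1+\cL m_0(z-z_0)\big)$ for $z>z_0$, where $\delta>0$ and $m_0$ is a signed measure on $(0,\infty)$ with $|m_0|_0<1/3$. For every $\ell>z_0$, the utility $u_0$ has a regular forward rule on $(\ell,\infty)$ over $\cC_+$. The constant $C$ depends only on $\delta$, $|m_0|_0$ and $\ell-z_0$.

Its risk tolerance is $\delta\big(1+\cL m_t(z-z_0)\big)$, with $|m_t|_0$ nonincreasing. This is the only solution of that form with $m$ continuous in total variation and $|m_t|_0<1$. If $m_0\neq0$, then $m_t\ne0$ for all $t$.
\end{theorem}

\begin{theorem}[Locally admissible initial utilities]\label{corridor}
Let $K\ge1$. A utility $u_0$ has a forward rule over $\cC_K$ on some interval around $z_0$ if and only if it is real analytic at $z_0$.

More precisely, there is a universal $\varepsilon_0>0$ with the following property. Suppose that $\delta>0$, that $0<L\le\varepsilon_0\min(1,\delta^2)/K$, and that $r_0$ is holomorphic with $|r_0/\delta-1|\le\varepsilon_0$ on the disc $|z-z_0|\le6L$. Then $u_0$ has a regular forward rule over $\cC_K$ on $(z_0-L,z_0+L)$, with $C$ depending only on $\delta$ and $L$.
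\end{theorem}

\begin{remark}
No boundary values are prescribed: the rule produces them. On a bounded interval we construct one rule, and we do not claim that it is the only one.
\end{remark}

Both proofs start from the equation for the risk tolerance,
\begin{equation}\label{req}
r_t=-(\alpha r^2+\beta)r_{zz}+br_z+2\beta\,r_z(1+r_z)/r ,
\end{equation}
from which $U$ is recovered by quadratures (Lemma \ref{quad}). Put $r=\delta(1+\rho)$, $D=\alpha\delta^2+\beta$ and $\gamma=b+2\beta/\delta$. Then $\rho_t=-D\rho_{zz}+\gamma\rho_z+\cN_c(\rho)$, where
\[
\cN_c(\rho)=-\alpha\delta^2(2\rho+\rho^2)\rho_{zz}+2\beta\,\frac{\rho_z^2-\rho\rho_z/\delta}{1+\rho}.
\]
The derivative of $\cN_c$ at $\rho$ in the direction $v$ is
\begin{equation}\label{dN}
-\alpha\delta^2\big[(2\rho+\rho^2)v_{zz}+2(1+\rho)\rho_{zz}v\big]
+2\beta\Big[\frac{(2\rho_z-\rho/\delta)v_z}{1+\rho}-\frac{(\rho_z^2+\rho_z/\delta)v}{(1+\rho)^2}\Big].
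\end{equation}
For $\rho=\cL m$, differentiation is multiplication by $-k$, products are convolutions, and $1/(1+\rho)$ is a Neumann series. With this reading of $\cN_c$ we have to solve
\begin{equation}\label{meq}
\dot m=-(Dk^2+\gamma k)\,m+\cN_c(m).
\end{equation}
The right side is linear in $c$. We use repeatedly that if $\dot v=-\lambda_t(k)v+f$ with $\re\lambda\ge0$, then for every weight $w(k)\ge0$
\begin{equation}\label{energy}
\int w\,d|v_t|+\int_0^t\!\!\int w\re\lambda_s\,d|v_s|\,ds\le\int w\,d|v_0|+\int_0^t\!\!\int w\,d|f_s|\,ds .
\end{equation}
To see this, write $v_0$ and the $f_s$ as densities with respect to one measure, and use the scalar inequality for each $k$.

\begin{proof}[Proof of Theorem \ref{floor}]
Take $z_0=0$.

\emph{Step 1. Existence and uniqueness.} The restriction of a convolution to $(0,\bar k]$ depends only on the restrictions of its factors. So \eqref{meq} restricts to a closed ODE in the Banach space of measures on $(0,\bar k]$. On $\{|m|_0<1\}$ its right side is locally Lipschitz, with a constant that is locally integrable in time.

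Let $x=|m|_0\le1/3$. Since $|m|_1^2\le|m|_0|m|_2$,
\[
|\cN_c(m)|_0\le\Big(\alpha\delta^2(2x+x^2)+\frac{2\beta x}{1-x}\Big)|m|_2+\frac{2\beta x}{\delta(1-x)}|m|_1
\le3xD|m|_2+\frac\beta\delta|m|_1 .
\]
By \eqref{energy}, $|m_t|_0$ is nonincreasing, the solution is global, and
\begin{equation}\label{diss}
\int_0^\infty\Big((1-3|m_0|_0)D|m_t|_2+(b+\beta/\delta)|m_t|_1\Big)dt\le|m_0|_0 .
\end{equation}
The solutions for different $\bar k$ are consistent. They define $m_t$ on $(0,\infty)$ with the same bounds. By \eqref{diss}, the right side of \eqref{meq} is integrable in total variation. Hence $r=\delta(1+\cL m)$ solves \eqref{req} on $z>0$.

Any other solution of the stated form satisfies \eqref{meq}, because $\cL$ is injective. Uniqueness for the restricted ODEs, forward and backward in time, gives the last two assertions.

\emph{Step 2. Regularity.} Let $[m]_j=\int k^je^{-k\ell/2}|m|(dk)$. Then $[m_t]_j\le|m_t|_j$, and $[m_t]_j$ is bounded for each $j$. Together with \eqref{req}, this gives \eqref{r1} for $z\ge\ell/2$.

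Let $m,\tilde m$ correspond to $c,\tilde c$, and put $v=m-\tilde m$. We estimate \eqref{dN} at a convex combination $\bar m$ of $m$ and $\tilde m$. The term containing $\rho_zv_z$ is at most
\[
6\beta[\bar m]_1[v]_1\le\tfrac12\beta[v]_2+18\beta[\bar m]_1^2[v]_0 ,
\]
and $[\bar m]_1^2\le[\bar m]_2/3$. Therefore
\[
[\cN_c(m)-\cN_c(\tilde m)]_0\le\tfrac79D[v]_2+\tfrac\beta\delta[v]_1
+C\Big(D\big([m]_2+[\tilde m]_2\big)+\tfrac\beta\delta\big([m]_1+[\tilde m]_1\big)\Big)[v]_0 .
\]
The first two terms are absorbed by the left side of \eqref{energy}. In the terms containing $\tilde m$, replace $c$ by $\tilde c$, at a cost $C|c-\tilde c|$. By \eqref{diss}, the factor in front of $[v]_0$ then has a bounded integral over $[0,\infty)$. Replacing $c$ by $\tilde c$ in the right side of \eqref{meq}, evaluated at $\tilde m$, also costs $C|c-\tilde c|$. Gronwall's lemma gives $[v_t]_0\le C\int_0^t|c-\tilde c|\,ds$. This is \eqref{r2} for $z\ge\ell/2$, and it implies causality.

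To extend $r$ to $\bR$, compose it with a smooth map $\bR\to(\ell/2,\infty)$ that has bounded derivatives and is the identity on $[\ell,\infty)$.
\end{proof}

A general analytic function needs complex frequencies, and convolution does not preserve the stable set $\{\re k^2>0\}$. The next lemma, proved in the appendix, repairs this. Let $\Diamond$ be the closed rhombus with vertices $\pm1,\pm2i$, and let $|k|_*=\max(|\re k|,2|\im k|)$. Then $|e^{-kz}|\le e^{|k|_*}$ on $\Diamond$. For complex measures on $\bC$, the norms
\[
\|m\|_j=\int(1+|k|)^je^{|k|_*}\,|m|(dk)
\]
are submultiplicative under convolution. Call $m$ \emph{symmetric} if $m(\bar E)=\overline{m(E)}$, where bars denote complex conjugation. In that case $\cL m$ is real on $[-1,1]$.

\begin{lemma}[Sweeping]\label{sweep}
Let $G=\{k:|\re k|\ge\frac14+\frac32|\im k|\}$. There is a linear map $\Pi$ from measures on $\bC$ with $\|m\|_0<\infty$ to measures on $G$ that preserves symmetry and satisfies
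\[
\cL\Pi m=\cL m\ \text{ on }\Diamond,\qquad \|\Pi m\|_j\le C\|m\|_j\quad(j=0,2),
\]
with $C$ universal.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{corridor}]
\emph{Step 1. Scaling.} Take $z_0=0$ and measure wealth in units of $2L$. Equation \eqref{req} keeps its form, with $\delta,\gamma,D$ replaced by $\delta/(2L)$, $\gamma/(2L)$, $D/(2L)^2$. Before scaling, $|\gamma|\le(K/\min(1,\delta^2)+2/\delta)D$. So for $\varepsilon_0\le1/144$ we have, after scaling, $\delta\ge1$ and $|\gamma|\le D/24$. On $G$ we have $|k|\ge1/4$ and $\re k^2\ge|k|^2/3$. Hence
\begin{equation}\label{gap}
\re(Dk^2+\gamma k)\ge D|k|^2/6\ge D(1+|k|)^2/150,\qquad k\in G .
\end{equation}
The function $\rho_0=r_0/\delta-1$ is now holomorphic on $|z|\le3$. For $z\in\Diamond$, Cauchy's formula gives
\[
\rho_0(z)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^\infty\rho_0(3e^{i\phi})\,e^{-s}\exp\big(sze^{-i\phi}/3\big)\,ds\,d\phi .
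\]
The frequency $k=-se^{-i\phi}/3$ has $|k|_*\le2s/3$. Applying $\Pi$, we get $\rho_0=\cL m_0$ on $\Diamond$, for a symmetric measure $m_0$ on $G$ with $\|m_0\|_2\le C\varepsilon_0$.

\emph{Step 2. The swept equation.} We solve
\begin{equation}\label{swept}
\dot m=-(Dk^2+\gamma k)m+\Pi\cN_c(m)
\end{equation}
among symmetric measures on $G$. Let $\|m\|_2,\|\tilde m\|_2\le\varepsilon\le1/2$. We have $\alpha\delta^2,\beta,\beta/\delta\le D$ and $\|m\|_3^2\le\|m\|_2\|m\|_4$. So the definition of $\cN_c$ and \eqref{dN} give, with $C$ universal,
\begin{equation}\label{nl}
\|\Pi\cN_c(m)\|_2\le C\varepsilon D\|m\|_4,\qquad
\|\Pi\cN_c(m)-\Pi\cN_c(\tilde m)\|_0\le C\varepsilon D\|m-\tilde m\|_2 .
\end{equation}
For a curve of measures put $\|m\|_{(j)}=\sup_t\|m_t\|_j+\int_0^\infty D\|m_t\|_{j+2}\,dt$. By Fatou's lemma, the $\|\cdot\|_0$-continuous curves with $\|m\|_{(2)}\le\varepsilon$ form a complete metric space under $\|\cdot\|_{(0)}$. Send such a curve to the solution $v$ of
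\[
\dot v=-(Dk^2+\gamma k)v+\Pi\cN_c(m),\qquad v_0=m_0 .
\]
By \eqref{energy}, \eqref{gap} and \eqref{nl}, we have $\|v\|_{(2)}\le C(\varepsilon_0+\varepsilon^2)$, and the map has Lipschitz constant $C\varepsilon$ for $\|\cdot\|_{(0)}$. Choose first $\varepsilon$ and then $\varepsilon_0$ small. The contraction principle gives a global solution of \eqref{swept}.

\emph{Step 3. The rule.} Since $\cL\Pi=\cL$, the function $r=\delta(1+\cL m)$ solves \eqref{req} inside $\Diamond$. It is real on $(-1,1)$, and $|\cL m|\le1/2$. Cauchy's estimates and \eqref{req} give \eqref{r1} on $[-\frac34,\frac34]$. For two paths, \eqref{energy}, \eqref{gap} and \eqref{nl} show that $v=m-\tilde m$ satisfies
\[
\|v_t\|_0+\frac1{150}\int_0^tD\|v\|_2\,ds\le C\varepsilon\int_0^tD\|v\|_2\,ds+C_{\delta}\int_0^t|c-\tilde c|\,ds .
\]
For $\varepsilon$ small this gives \eqref{r2} and causality. Extend $r$ from $[-\frac12,\frac12]$ as before, and undo the scaling. If $u_0$ is analytic at $z_0$, the hypotheses hold with $\delta=r_0(z_0)$ and $L$ small.

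\emph{Step 4. Necessity.} Take $c=(0,\alpha,0)$ with $\alpha>0$ constant, the path generated by opponents who hold no stock. For $y$ near $u_0'(z_0)$ and small $t$, let $U^*(y,t)=\max_z(U(z,t)-yz)$. This function is $C^{2,1}$, with $U^*_{yy}=-1/U_{zz}$ and $U^*_t=U_t=-\alpha y^2U^*_{yy}$. Hence $v(x,t)=U^*(e^{x-\alpha t},t)$ solves $v_t+\alpha v_{xx}=0$ on a closed rectangle. After time reversal, $v(\cdot,0)$ is the final value of a solution of the heat equation, so it is analytic in the interior. Thus $-U^*_y(\cdot,0)$ is analytic with nonzero derivative, and its inverse $u_0'$ is analytic at $z_0$.
\end{proof}

\subsubsection{Examples}

\begin{example}
Every finite sum $u_0=-\sum_jw_je^{-a_jz}$ with $w_j,a_j>0$ satisfies Assumption \ref{assA} for small $\kappa$. It satisfies the hypothesis of Theorem \ref{floor} for large $z_0$, with $\delta=1/\min_ja_j$. Theorem \ref{corridor} applies to power and logarithmic utilities around any point of their domain.
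\end{example}

\begin{example}\label{dir}
Let $r_0=\delta(1-qe^{-kz})$ with $k>0$ and $0<q<1/3$. Then $r=\delta\big(1+\sum_{j\ge1}a_j(t)e^{-jkz}\big)$, and \eqref{meq} is a triangular system of ODEs. It starts with
\[
\dot a_1=-(Dk^2+\gamma k)a_1,\qquad
\dot a_2=-(4Dk^2+2\gamma k)a_2+2k\big(\beta k+\beta/\delta-\alpha\delta^2k\big)a_1^2 .
\]
\end{example}

\subsection{Best responses from every initial wealth}

A rule on an interval gives a criterion up to an exit time. To continue it we let the agent revise her type at that time, as is proposed for scheduled dates in \cite[Section 4.4]{dRP}.

\begin{definition}[Mandate]\label{mandate}
A \emph{mandate} is one of the following, with $\delta\le1/\kappa$:
\begin{itemize}
\item the rule of Theorem \ref{floor} on $I=(\ell,\infty)$, together with $g(b)=\max(-b,0)$;
\item the rule of Theorem \ref{corridor} on $I=(z_0-L,z_0+L)$, with $K\ge K_0$, together with $g=0$.
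\end{itemize}
Suppose that $c^g=(b+g(b),\alpha,\beta)$ lies in the class of the rule. Let $U=U^{c^g}$, extended to $\bR$ by integrating $r=r^{c^g}$. Put
\[
Y_t=Z_t-\int_0^tg(b)\,ds,\qquad \tau=\inf\{t:Y_t\notin I\},\qquad R_t=r(Y_{t\wedge\tau},t\wedge\tau).
\]
The agent's \emph{performance} is $V_t=U(Y_t,t)$ for $t\le\tau$, and for $t>\tau$ it is
\[
V_t=V_\tau+R_\tau U_z(Y_\tau,\tau)\Big(1-\exp\Big\{-\frac{Z_t-Z_\tau}{R_\tau}+\int_\tau^t\Big(\alpha-\frac b{R_\tau}-\frac\beta{R_\tau^2}\Big)ds\Big\}\Big).
\]
\end{definition}

So at the review time $\tau$ the agent adopts the CARA utility with her current value, slope and curvature. If $u_0=-e^{-z/\delta}$, the review changes nothing and $V$ is the criterion of \cite{dRP}.

The function $g$ raises the floor while $b<0$. The floor is constant if the opponents are long and $\mu_j\ge\mu_i\sigma_i\sigma_j/\Sigma_i$ for all $j\ne i$. This holds in equilibrium when all stocks have the same coefficients. The condition on $c^g$ holds for all admissible opponents in the first case, and also in the second if $K\ge K(\kappa,n)$.

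\begin{proposition}[Best responses under a mandate]\label{br}
In the setting of Definition \ref{mandate}, for every initial wealth and every admissible $\pi$, the process $V$ is a local supermartingale. It is a local martingale for exactly one admissible $\pi$, which is characterized by \eqref{opt}.
\end{proposition}

\begin{proof}
The field $U$ is adapted by \eqref{r2}, and it does not depend on the agent's initial wealth. Apply \eqref{drift} to $U$ and $Y$ before $\tau$, and to the CARA solution of \eqref{pde} and $Z$ after $\tau$. The drift of $V$ is a strictly negative multiple of $(\pi-h-\mu R/\Sigma)^2$. Under \eqref{opt}, up to $\tau$,
\begin{equation}\label{Y}
dY=r(Y,t)\,dM+dH,\qquad dH=dN-(b+g(b))\,dt .
\end{equation}
By \eqref{r1} this equation has a unique solution, which determines $\tau$ and $R$. Since $R$ is bounded, $\pi$ is admissible.
\end{proof}

From now on $Y$ denotes the solution of \eqref{Y} for all times. This does not change $\tau$ or $R$.

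\subsection{The forward Nash equilibrium}

Each agent is now either \emph{anchored} or \emph{mandated}. An anchored agent has state $(Z,Q)$ and the best response of Theorem \ref{anchored}; for her we put $g=0$. A mandated agent has state $Y$ and the best response of Proposition \ref{br}. An \emph{equilibrium} is a profile of admissible strategies, each of which is the best response to the others.

\begin{theorem}\label{nash}
Assume \eqref{bounds}, and let every agent be anchored or mandated. For all initial wealths and all $\theta_i\in[0,1]$ there is exactly one equilibrium on $[0,\infty)$. It is bounded in terms of $\kappa$ only. In particular, if every $u_0^i$ satisfies Assumption \ref{assA}, there is a forward Nash equilibrium of zero volatility in the sense of Definition \ref{def}, with $U^i(\cdot,0)=u_0^i$.
\end{theorem}

\begin{remark}
The utilities may come from different families. For instance, exponential and power utilities of relative wealth can coexist, the latter on bounded intervals. This is a local answer to the aggregation question in \cite[Section 5]{dRP}.
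\end{remark}

\begin{proof}
A profile is an equilibrium exactly when $\pi=PR$ and each $R^i$ is generated by \eqref{ZQ} or \eqref{Y}. For $0<R^j\le2/\kappa$ and $\pi=PR$, the paths $c^i$ lie in $\cC_{K_0}$. They and the coefficients of $H^i$ are bounded Lipschitz functions of $R_t$.

Suppose that the solution has been constructed, and is unique, up to a stopping time. After that time, freeze $R^i$ for the agents already reviewed, and ignore further reviews. The remaining agents satisfy
\[
R^i_t=r^{(c^i)^g}(Y^i_t,t)\qquad\text{or}\qquad R^i_t=1/\big(a-Q^i_tA_1^i(Z^i_t)\big).
\]
Given continuous states, this is a Volterra equation for $R$, and it is Lipschitz by \eqref{r2}. By Picard iteration and Gronwall's lemma it has a unique solution. That solution is a nonanticipative functional of the states, Lipschitz in the supremum norm on bounded time intervals.

The states therefore solve a functional SDE with bounded Lipschitz coefficients, which has a unique solution \cite[Chapter V]{P}. As in the proof of Theorem \ref{anchored}, $Q^i$ stays in $(0,1]$. This extends the equilibrium uniquely until the next review. There are at most $n$ reviews.
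\end{proof}

\section{The mean field game}\label{s4}

\subsection{Types and the market}

We work on a product space $\Omega^\circ\times\Omega^1$. The first factor carries a filtration $\bG$ and a $\bG$-Brownian motion $B$. The second carries a type $\zeta$, an initial wealth $\xi$, and a Brownian motion $W$ independent of $(\zeta,\xi)$. Integration over $\Omega^1$ is denoted by $\bE^\circ$ and $\bP^\circ$. The generic agent observes $\bG$, $W$, $\zeta$ and $\xi$.

The type determines, measurably, the weight $\theta\in[0,1]$, the preferences, and $\bG$-progressively measurable coefficients $\mu,\nu,\sigma$. This includes models that are updated in real time.

\begin{assumption}\label{assM}
The bounds \eqref{bounds} hold and $\xi$ is bounded. Every type is anchored or mandated, and the constant $C$ in \eqref{r1}--\eqref{r2} is uniform in the type. For mandated types, the law of $\xi$ given $\zeta$ has a density, bounded uniformly in $\zeta$.
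\end{assumption}

\subsection{The equilibrium}

For admissible $\pi$ put $\overline{\mu\pi}=\bE^\circ[\mu\pi]$ and $\overline{\sigma\pi}=\bE^\circ[\sigma\pi]$. By the stochastic Fubini theorem, $\overline X=\bE^\circ X$ satisfies $d\overline X=\overline{\mu\pi}\,dt+\overline{\sigma\pi}\,dB$. Formulas \eqref{dZ} and \eqref{coef} hold for $Z=X-\theta\overline X$, without the terms coming from the $W^j$, $j\ne i$. So best responses to $\overline X$ are defined as in Section \ref{s3}.

\begin{definition}
An admissible $\pi$ is a \emph{mean-field equilibrium} if it is the best response to $\overline X=\bE^\circ X^\pi$.
\end{definition}

When all types are anchored and $\bG$ is generated by $B$, such a $\pi$ and its criterion satisfy the conditions that define an MF-forward equilibrium in \cite{dRP}.

The associated $n$-player game uses independent copies $(\zeta^i,\xi^i,W^i)$ of $(\zeta,\xi,W)$. Theorem \ref{nash} applies to it, and we write $\pi^{i,n}$ for its equilibrium.

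\subsection{Solving the game}

\begin{theorem}\label{mfg}
Under Assumption \ref{assM} there is exactly one mean-field equilibrium on $[0,\infty)$. It satisfies
\begin{equation}\label{mf}
\pi_t=\frac1\Sigma\Big(\theta\sigma\frac{\varphi^\sigma_t}{1-\psi^\sigma_t}+\mu R_t\Big),\qquad
\varphi_t^\sigma=\bE^\circ\Big[\frac{\mu\sigma}\Sigma R_t\Big],\qquad
\psi_t^\sigma=\bE^\circ\Big[\frac{\theta\sigma^2}\Sigma\Big].
\end{equation}
Let $\pi^i$ be this strategy evaluated at $(\zeta^i,\xi^i,W^i)$. Then for every $i$ and $T$,
\[
\bE\int_0^T|\pi_t^{i,n}-\pi_t^i|^2\,dt\to0\qquad(n\to\infty).
\]
If all types are anchored, the left side is $O(1/n)$.
\end{theorem}

\begin{remark}
For $R\equiv\delta$, formula \eqref{mf} is the equilibrium of \cite{dRP}. In general $R$ depends on the past of the aggregate through \eqref{pde}. It also depends on $\tau$, which is a discontinuous function of the path of $Y$. For this reason the usual contraction argument does not apply.
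\end{remark}

\begin{proof}
Fix $T$. Constants may depend on $T$ and on the bounds in Assumption \ref{assM}, but not on $n$ or on the exponent $p\ge2$. In this proof $\|\cdot\|_p$ is the norm of $L^p(\bP)$.

\emph{Step 0. The fixed point.} Let $\varpi=(\mu\sigma/\Sigma,\mu^2/\Sigma)$ and $\psi^\mu=\bE^\circ[\theta\mu\sigma/\Sigma]$. An \emph{aggregate} is a $\bG$-progressively measurable process $\varphi=(\varphi^\sigma,\varphi^\mu)$ with values in $[0,2\kappa^{-5}]^2$. It defines
\begin{equation}\label{agg}
\overline{\sigma\pi}=\varphi^\sigma/(1-\psi^\sigma),\qquad \overline{\mu\pi}=\psi^\mu\,\overline{\sigma\pi}+\varphi^\mu ,
\end{equation}
hence an input $(c,H)$, and hence $R$. The input is bounded in terms of $\kappa$, and we take $K_0$ large enough that $c\in\cC_{K_0}$. Averaging \eqref{opt} against $\sigma$ and $\mu$ shows that equilibria correspond exactly to aggregates with $\varphi=\bE^\circ[\varpi R]$.

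\emph{Step 1. One agent, two inputs.} Run an agent with two inputs, bounded in terms of $\kappa$, and mark the second run by primes. Let $e_t$ bound $|c_t-c_t'|$ and the drift and volatility of $H-H'$. Let $\Delta_t$ be the largest distance between the two states on $[0,t]$. By \eqref{r1}, \eqref{r2} and \eqref{ZQ}, the coefficients of the two state equations differ by at most $C(\Delta_t+e_t+\int_0^te\,ds)$. The Burkholder--Davis--Gundy constant for continuous martingales is $O(\sqrt p)$ \cite{BY}. So for every stopping time $\varrho$ and $t\le T$,
\begin{equation}\label{e1}
\|\Delta_{t\wedge\varrho}\|_p^2\le C\|\Delta_0\|_p^2+Cp\int_0^t\big(\|\Delta_{s\wedge\varrho}\|_p^2+\|e_s\one_{s<\varrho}\|_p^2\big)ds .
\end{equation}
For a continuous path $Y$ let $E_t(Y)=0$ if $\tau>t$. Otherwise let $E_t(Y)$ be $-1$ or $1$, according as $Y_\tau$ lies below or above $I$. The map $E_t$ is nondecreasing for the pointwise order on paths. Put $\chi_t=\one\{E_t(Y)\ne E_t(Y')\}$, and $\chi=0$ for anchored agents. Then
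\begin{equation}\label{e2}
|R_t-R_t'|\le C\Big(\Delta_t+\chi_t+\int_0^t(e_s+\chi_s)\,ds\Big).
\end{equation}
This is immediate unless $E_t(Y)=E_t(Y')\ne0$. In that case $|Y_\tau-Y'_{\tau'}|\le\Delta_0$ and $|\tau-\tau'|\le\int_0^t\chi\,ds$, and \eqref{e2} follows from \eqref{r1} and \eqref{r2}.

\emph{Step 2. Few reviews are close calls.} Define the margin
\[
\eta_t=\inf\{\eta\ge0:E_t(Y-\eta)\ne E_t(Y+\eta)\},
\]
with $\eta_t=\infty$ for anchored agents. By monotonicity, $\chi_t=1$ implies $\eta_t\le\Delta_t$. Suppose that the unprimed input comes from an aggregate and that $Y_0=\xi-\theta\bE\xi$. We claim that
\begin{equation}\label{e3}
\bP^\circ(\eta_t\le\eta)\le\Xi_t\,\eta\qquad\text{for all }\eta\ge0,
\end{equation}
where $\Xi$ is $\bG$-adapted, continuous and nondecreasing, and $\bE\,\Xi_T\le C$ uniformly in the aggregate.

Let $Y_t(x)$ be the solution of \eqref{Y} starting from $x$. It is a function of $(\omega^\circ,\zeta,W)$. By \eqref{r1} it is differentiable in $x$ \cite[Chapter 4]{K}, and
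\[
1/\partial_xY_t(x)=\exp\Big(-\int_0^tr_z(Y_s(x),s)\,dM_s+\frac12\int_0^tr_z(Y_s(x),s)^2\,d[M]_s\Big).
\]
Since $r_z$, $r_{zz}$ and the coefficients of $M$ are bounded, this expression is a bounded Lipschitz function of $x$ with values in $L^4(\Omega;C[0,T])$. Let $J_t$ be its supremum over times up to $t$ and over $x$ in a fixed compact interval containing the values of $Y_0$. Kolmogorov's criterion gives $\bE J_T\le C$.

If $x,x'$ lie in that interval and $x'-x\ge2\eta J_t$, then $Y(x')-\eta\ge Y(x)+\eta$ on $[0,t]$. So, within the interval, each of the sets
\[
\{x:E_t(Y(x)-\eta)=-1<E_t(Y(x)+\eta)\},\qquad \{x:E_t(Y(x)-\eta)<1=E_t(Y(x)+\eta)\}
\]
has diameter at most $2\eta J_t$. Their union is the set where $E_t(Y(x)-\eta)\ne E_t(Y(x)+\eta)$. Given $(\omega^\circ,\zeta,W)$, the variable $Y_0$ has a bounded density. Using these facts for values that decrease to $\eta$, we get \eqref{e3} with $\Xi_t=C\,\bE^\circ J_t$, where $J=0$ for anchored types.

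\emph{Step 3. Stability.} Consider a sequence of populations indexed by $n$. Either each consists of the generic agent, and $\langle\cdot\rangle=\bE^\circ$, or the $n$-th consists of $n$ copies, and $\langle\cdot\rangle$ is the empirical mean. Every agent is run twice as in Step 1, with a common and uniformly bounded $e=e^n$. The unprimed runs are as in Step 2, with an aggregate that may depend on $n$. Suppose that $\|\Delta_0\|_p\to0$ for every $p$, uniformly in the agent, and that
\begin{equation}\label{hyp}
e_t\le C\langle|R_t-R'_t|\rangle+\varepsilon^n_t,
\end{equation}
where $\varepsilon^n\ge0$ is uniformly bounded and $\bE\int_0^T\varepsilon^n\,dt\to0$. We claim that
\begin{equation}\label{concl}
\bE\int_0^T\big(e_t+\langle|R_t-R_t'|\rangle\big)dt\to0 .
\end{equation}

Fix a level $\bar\Xi\ge1$ and let $\varrho=\inf\{t:\Xi_t\ge\bar\Xi\}\wedge T$. Then $\bP(\varrho<T)\le C/\bar\Xi$. In the rest of this step, constants may also depend on $\bar\Xi$.

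Let $d_t=\sup_\eta|\langle\one_{\eta_t\le\eta}\rangle-\bP^\circ(\eta_t\le\eta)|$. For the generic agent $d_t=0$. For $n$ copies the margins are i.i.d.\ given $\omega^\circ$, so $\bE d_t\le Cn^{-1/2}$ by the Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW}. For $t<\varrho$ and every $\eta>0$, Step 2 gives
\[
\langle\chi_t\rangle\le\bar\Xi\eta+d_t+\eta^{-p}\langle\Delta_t^p\rangle .
\]
The choice $\eta=\langle\Delta_t^p\rangle^{1/(p+1)}$, or $\eta\downarrow0$ if this vanishes, yields
\[
\langle\chi_t\rangle\le(\bar\Xi+1)\langle\Delta_t^p\rangle^{1/(p+1)}+d_t .
\]
Let $x(t)$ be the largest of the norms $\|\Delta_{t\wedge\varrho}\|_p$ in the population. It is nondecreasing in $t$ and, for fixed $p$, bounded uniformly in $n$. By Jensen's inequality,
\[
\|\langle\chi_t\rangle\one_{t<\varrho}\|_p\le Cx(t)^{p/(p+1)}+\|d_t\|_p .
\]
Now \eqref{e2}, \eqref{hyp} and Gronwall's lemma give
\begin{equation}\label{e4}
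\big\|\big(e_t+\langle|R_t-R_t'|\rangle\big)\one_{t<\varrho}\big\|_p\le C\big(x(t)+x(t)^{p/(p+1)}\big)+o(1),
\end{equation}
where $o(1)$ tends to zero in $L^2(0,T)$ for fixed $p$. Insert this in \eqref{e1}. By Fatou's lemma, $w_p=\limsup_nx^2$ satisfies
\[
w_p(t)\le Cp\int_0^t\big(w_p+w_p^{p/(p+1)}\big)ds .
\]
Suppose that all $w_p$ vanish on $[0,t_0]$, as they do for $t_0=0$. For $\epsilon>0$ let $v^{p+1}$ be the right side plus $\epsilon$. Then $\dot v\le C(v+1)$. Letting $\epsilon\downarrow0$,
\[
w_p(t)\le\big(e^{C(t-t_0)}-1\big)^{p+1},\qquad t\ge t_0 .
\]
For $t-t_0\le C^{-1}\log(3/2)$ the right side tends to zero as $p\to\infty$. But $w_p$ is nondecreasing in $p$, so all $w_p$ vanish for these $t$. After finitely many such steps they vanish on $[0,T]$. Since $e$, $R$ and $R'$ are bounded, \eqref{concl} follows from \eqref{e4} on letting $\bar\Xi\to\infty$.

\emph{Step 4. Existence and uniqueness.} For two aggregates we may take $e=C|\varphi-\varphi'|$. If both are fixed points, \eqref{hyp} holds with $\varepsilon^n=0$, so they coincide.

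For existence, define aggregates $\varphi^n$, and the corresponding $R^n$, on successive intervals of length $1/n$ by
\[
\varphi^n_t=\bE^\circ\big[\varpi_tR^n_{(t-1/n)^+}\big].
\]
By \eqref{r1} and \eqref{ZQ}, $\bE|R^n_t-R^n_s|\le C|t-s|^{1/2}$. So \eqref{hyp} holds for any two subsequences, and $(\varphi^n)$ is Cauchy in $L^1([0,T]\times\Omega^\circ)$. Let $\varphi$ be the limit and $R$ its risk tolerance. Step 3 with $\varepsilon^n=e=C|\varphi^n-\varphi|$ gives $R^n\to R$ in $L^1$. Hence $\varphi=\bE^\circ[\varpi R]$. By uniqueness, the solutions for different $T$ are consistent.

\emph{Step 5. Convergence.} Let the unprimed runs be the copies of the mean-field equilibrium, and let the primed runs be the $n$-player equilibrium $\pi'$. Then $\Delta_0\le|\overline\xi^{(-i)}-\bE\xi|$, which is bounded and is $O(n^{-1/2})$ in $L^2$. The strategies are bounded. So omitting one agent changes an average by $O(1/n)$, and the noises $W^j$, $j\ne i$, contribute $O(n^{-1/2})$ to the volatility of $N^i$. We may therefore take
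\[
e=C\big(|\langle\sigma\pi'\rangle-\overline{\sigma\pi}|+|\langle\mu\pi'\rangle-\overline{\mu\pi}|+n^{-1/2}\big).
\]
Averaging \eqref{opt} shows that $\langle\sigma\pi'\rangle$ and $\langle\mu\pi'\rangle$ satisfy \eqref{agg} up to $O(1/n)$, with $\langle\varpi R'\rangle$ in place of $\varphi$ and empirical means in place of $\psi^\sigma,\psi^\mu$. Thus \eqref{hyp} holds with
\[
\varepsilon^n=C\big(|\langle\varpi R\rangle-\varphi|+|\langle\theta\sigma^2/\Sigma\rangle-\psi^\sigma|+|\langle\theta\mu\sigma/\Sigma\rangle-\psi^\mu|+n^{-1/2}\big).
\]
The summands in these averages are bounded and i.i.d.\ given $\omega^\circ$, so $\|\varepsilon^n_t\|_2\le Cn^{-1/2}$. Moreover $|\pi'-\pi|\le C(e+|R'-R|)$ for each agent, and the agents are exchangeable by the uniqueness in Theorem \ref{nash}. Convergence follows from \eqref{concl}. If all types are anchored, then $\chi=0$, and \eqref{e1} with $p=2$, \eqref{e2}, \eqref{hyp} and Gronwall's lemma give the rate.
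\end{proof}

\begin{example}[A random equilibrium]
Let all agents share the utility of Example \ref{dir}, a floor $\ell>0$ with $Y_0>\ell$, and constants $\mu,\nu,\sigma>0$ and $0<\theta\le2/3$. By It\^o's formula, the volatility of $\varphi^\sigma$ is
\[
\frac{\mu\sigma}\Sigma\,\bE^\circ\big[\one_{t<\tau}\,r_z(Y_t,t)\,(\sigma\pi_t-\theta\overline{\sigma\pi}_t)\big].
\]
From \eqref{mf}, $\sigma\pi-\theta\overline{\sigma\pi}\ge(\mu\sigma/\Sigma)(R-\theta\bE^\circ R)$. At time zero, $r_z>0$ and $2\delta/3<R<\delta$. So the volatility is positive for small $t$. In this equilibrium, the coefficient $\beta$ in \eqref{pde} is an It\^o process with nonzero martingale part.
\end{example}

\subsection{Dynamic model selection and large horizons}

For a CARA agent with fixed $\delta$, a sequence of market regimes multiplies the utility by a product of constants \cite[Section 4.4]{dRP}, so the order of the regimes is irrelevant. This is no longer true beyond CARA. In Example \ref{dir}, the ratio $y=a_2/a_1^2$ solves
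\[
\dot y=-2Dk^2(y-y_*),\qquad y_*=\frac{\beta(1+1/(k\delta))-\alpha\delta^2}{\alpha\delta^2+\beta},
\]
and $y_*$ is strictly increasing in $\beta/\alpha$. Exchanging two consecutive constant regimes with different values of $\beta/\alpha$ therefore changes the agent's risk tolerance.

In the long run the CARA equilibrium reappears, with risk tolerances that are themselves an outcome of the game.

\begin{corollary}
In Theorem \ref{mfg}, let all types be mandated and let $\mu,\nu,\sigma$ be constant in time. Put $R_\infty=R_\tau$ on $\{\tau<\infty\}$ and $R_\infty=\delta$ otherwise. As $t\to\infty$, the strategy $\pi_t$ converges almost surely to the expression \eqref{mf} with $R_\infty$ in place of $R_t$.
\end{corollary}

\begin{proof}
By dominated convergence it suffices to show that $r(\cdot,t)\to\delta$ uniformly on $I$. Note that $D$ is bounded away from zero. For \eqref{swept} with $\varepsilon$ small, $\|m_t\|_0$ is nonincreasing by \eqref{energy}, \eqref{gap} and \eqref{nl}. It is also integrable in $t$, so it tends to zero. Above a floor, Step 1 of the proof of Theorem \ref{floor} gives
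\[
|m_t|_0\le|m_0|\big((0,\bar k]\big)+\bar k^{-2}|m_t|_2 .
\]
The left side is nonincreasing, and $\liminf_t|m_t|_2=0$ by \eqref{diss}. Let $\bar k\downarrow0$.
\end{proof}

\section{Outlook and open questions}\label{s5}

We have identified the locally admissible initial utilities for \eqref{pde} and solved the games built on them. The largest interval on which a given utility admits a forward rule remains unknown. The intervals in Theorem \ref{corridor} may be short, and we do not know whether the constant $1/3$ in Theorem \ref{floor} can be improved. For the linear heat equation the answer to the corresponding finite-time question involves holomorphic extension to a square \cite{SW}.

For mandated agents our proof gives no rate of convergence in $n$. It would also be natural to treat unbounded risk tolerance on a half-line, the multiplicative benchmark of \cite{AGZ}, and consumption as in \cite{dRP2,BMZ}.

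\begin{thebibliography}{99}\small
\bibitem{AGZ} M.~Anthropelos, T.~Geng, T.~Zariphopoulou. Competition in fund management and forward relative performance criteria. \emph{SIAM J. Financial Math.} 13, 2022. arXiv:2011.00838.
\bibitem{BY} M.~T.~Barlow, M.~Yor. Semi-martingale inequalities via the Garsia--Rodemich--Rumsey lemma, and applications to local times. \emph{J. Funct. Anal.} 49, 1982.
\bibitem{BMZ} G.~Broux-Quemerais, A.~Matoussi, C.~Zhou. Optimal investment and consumption under forward utilities with relative performance concerns. arXiv:2506.22514.
\bibitem{dRP} G.~dos Reis, V.~Platonov. Forward utilities and mean-field games under relative performance concerns. arXiv:2005.09461.
\bibitem{dRP2} G.~dos Reis, V.~Platonov. Forward utility and market adjustments in relative investment-consumption games of many players. \emph{SIAM J. Financial Math.} 13, 2022. arXiv:2012.01235.
\bibitem{DR} J.~Duchon, R.~Robert. Global vortex sheet solutions of Euler equations in the plane. \emph{J. Differential Equations} 73, 1988.
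\bibitem{DKW} A.~Dvoretzky, J.~Kiefer, J.~Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem{EM} N.~El Karoui, M.~Mrad. An exact connection between two solvable SDEs and a nonlinear utility stochastic PDE. \emph{SIAM J. Financial Math.} 4, 2013.
\bibitem{ET} S.~Ervedoza, A.~Tendani-Soler. On the reachable space for parabolic equations. arXiv:2507.15407.
\bibitem{GNS} D.~Gomes, L.~Nurbekyan, M.~Sedjro. One-dimensional forward--forward mean-field games. \emph{Appl. Math. Optim.} 74, 2016.
\bibitem{HL} B.~Hambly, S.~Ledger. A stochastic McKean--Vlasov equation for absorbing diffusions on the half-line. \emph{Ann. Appl. Probab.} 27, 2017. arXiv:1605.00669.
\bibitem{K} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{LZ} D.~Lacker, T.~Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Math. Finance} 29, 2019.
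\bibitem{LR} C.~Laurent, L.~Rosier. Exact controllability of nonlinear heat equations in spaces of analytic functions. arXiv:1812.06637.
\bibitem{LL} Z.~Lei, F.~Lin. Global mild solutions of Navier--Stokes equations. \emph{Comm. Pure Appl. Math.} 64, 2011.
\bibitem{MZ} M.~Musiela, T.~Zariphopoulou. Portfolio choice under space-time monotone performance criteria. \emph{SIAM J. Financial Math.} 1, 2010.
\bibitem{P} P.~Protter. \emph{Stochastic Integration and Differential Equations}, 2nd ed. Springer, 2004.
\bibitem{SW} A.~Strohmaier, A.~Waters. Analytic properties of heat equation solutions and reachable sets. arXiv:2006.05762.
\bibitem{Y} V.~I.~Yudovich. Non-stationary flow of an ideal incompressible liquid. \emph{USSR Comput. Math. Math. Phys.} 3, 1963.
\bibitem{Z} T.~Zariphopoulou. Mean field and $n$-player games in It\^o-diffusion markets under forward performance criteria. \emph{Probab. Uncertain. Quant. Risk} 9, 2024.
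\end{thebibliography}

\appendix
\section{Supplementary calculations}

\begin{lemma}\label{quad}
Let $r>0$ and all its $z$-derivatives be continuous on $I\times[0,\infty)$, with $r(\cdot,0)=r_0$. Then $r$ is the risk tolerance of a solution $U$ of \eqref{pde} if and only if it solves \eqref{req} integrated in time. In that case $U(\cdot,t)$ is obtained by quadratures from $u_0$ and from $r$ and $c$ on $[0,t]$.
\end{lemma}

\begin{proof}
Put $U_z=e^{-\phi}$, so that $\phi_z=1/r$. Equation \eqref{pde} and its $z$-derivative read
\begin{equation}\label{q}
U_t=e^{-\phi}\Big(b-\alpha r+\frac\beta r\Big),\qquad
\phi_t=\frac br-\alpha+\frac\beta{r^2}+\Big(\alpha+\frac\beta{r^2}\Big)r_z .
\end{equation}
One more derivative gives
\[
\Big(\frac1r\Big)_t=-\frac{br_z}{r^2}-\frac{2\beta r_z(1+r_z)}{r^3}+\Big(\alpha+\frac\beta{r^2}\Big)r_{zz},
\]
which is \eqref{req}.

Conversely, let $r$ solve \eqref{req} and fix $z_*\in I$. Define $\phi(z_*,\cdot)$ and then $U(z_*,\cdot)$ by \eqref{q}, with initial values taken from $u_0$. Extend them in $z$ by $\phi_z=1/r$ and $U_z=e^{-\phi}$. The two sides of the second identity in \eqref{q} agree at $z_*$ and have the same $z$-derivative, so they agree on $I$. The same argument then gives the first identity.
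\end{proof}

\begin{proof}[Proof of Lemma \ref{sweep}]
We put $\Pi m=\int\Pi_k\,m(dk)$, where $\Pi_k$ is the unit mass at $k$ if $k\in G$. To define $\Pi_k$ for $k\notin G$, consider the hourglass
\[
\cH=\{w:|\re w|<\tfrac12+2|\im w|\}.
\]
It contains $\bC\setminus G$, and its boundary lies in $G$. The zeros of $\cos2w$ are real with modulus at least $\pi/4$, so they lie outside the closure of $\cH$. Since $|\cos2w|^2=\cos^2(2\re w)+\sinh^2(2\im w)$, on that closure
\begin{equation}\label{cos}
e^{|w|_*}\le e^{1/2+2|\im w|}\le C|\cos2w| .
\end{equation}
For $k\notin G$ let $a_k=1+|k|$, which also lies outside the closure. On the positively oriented boundary of $\cH$ define
\[
\Pi_k(dw)=\frac1{2\pi i}\,\frac{\cos2k}{\cos2w}\Big(\frac{a_k-k}{a_k-w}\Big)^3\frac{dw}{w-k}.
\]
For $z\in\Diamond$, the function $w\mapsto e^{-wz}(a_k-w)^{-3}/\cos2w$ is holomorphic on the closure of $\cH$, and it is $O(|w|^{-3})$ there by \eqref{cos}. Cauchy's formula gives $\cL\Pi_k(z)=e^{-kz}$.

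It remains to estimate the norms. Let $w\in\partial\cH$. The Lipschitz function $|\re\cdot|-\frac32|\im\cdot|$ equals $\frac12+\frac12|\im w|$ at $w$ and is less than $\frac14$ at $k$. Hence $1+|w|\le C|w-k|$. The Lipschitz function $|\re\cdot|-2|\im\cdot|$ equals $\frac12$ at $w$ and $a_k\ge1$ at $a_k$. Hence $a_k\le C|a_k-w|$. By the triangle inequality,
\[
a_k+|w|\le C\min\big(|w-k|,\,|a_k-w|\big).
\]
Also $|\cos2k|\le e^{|k|_*}$ and $|a_k-k|\le2a_k$. With \eqref{cos} we get, for $j=0,2$,
\[
\|\Pi_k\|_j\le Ce^{|k|_*}a_k^3\int_{\partial\cH}(a_k+|w|)^{j-4}\,|dw|\le Ce^{|k|_*}(1+|k|)^j .
\]
Integration against $|m|(dk)$ gives the stated bounds. Finally $\Pi_{\bar k}(\bar E)=\overline{\Pi_k(E)}$, so $\Pi$ preserves symmetry.
\end{proof}

\end{document}
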